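\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\ed}{\overset{d}{=}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Undecidability of characterizations by quadratic statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linnik and Zinger determined when the equidistribution of two linear forms characterizes the normal law. The same problem for two quadratic forms with integer coefficients is shown to be algorithmically undecidable. For the hypothesis of symmetry, all finite systems of identities between squares of linear statistics that characterize it are found. Within the laws with non-vanishing characteristic function, this problem is undecidable already for two identities. As a consequence, no algorithm decides whether a characterization based test of normality, or of symmetry, is consistent. The proofs encode tilings in the argument of a characteristic function.
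\end{abstract}

{\small \textbf{keywords:} characterization, identically distributed statistics, quadratic forms, symmetry tests, normality tests, Wang tiles}

\section{Introduction}

Let $X_1,\dots,X_n$ be an i.i.d. sample with d.f. $F$, and suppose that we wish to test whether $F$ belongs to a class $\mathcal H$, such as the symmetric or the normal laws. Linnik \cite{linnik} proposed to choose two statistics for which
\begin{equation}\label{identity}
P(X_1,\dots,X_r)\ed Q(X_1,\dots,X_r)
\end{equation}
under the hypothesis, and to compare their empirical distributions. Many tests have since been built in this way; see the survey \cite{nikitin}. The first question about any of them is whether \eqref{identity} has solutions outside $\mathcal H$.

For linear forms $\sum a_iX_i$, $\sum b_iX_i$ and the normal law the answer is classical. After the work of P\'olya \cite{polya} and Marcinkiewicz \cite{marcinkiewicz}, Linnik \cite{linnik} gave a necessary and sufficient condition in terms of the positive zeros of $\sum|a_i|^z-\sum|b_i|^z$. He assumed that $\max|a_i|\ne\max|b_i|$, and Zinger \cite{zinger} treated the case of equal maxima. The monograph \cite{klr} gives an account of Linnik's theory.

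Less is known for nonlinear statistics. Zinger and Linnik \cite{zl} studied when two polynomials in a normal sample are equidistributed. Conditions under which the law of a quadratic form determines a symmetric $F$ are surveyed in \cite{ulyanov}.

Weso\l owski \cite{wesolowski} and Donati-Martin, Song and Yor \cite{dsy} showed that $(X_1+X_2)^2\ed(X_1-X_2)^2$ characterizes symmetry about zero. Bo\v zin, Milo\v sevi\'c, Nikitin and Obradovi\'c \cite{bmno} turned this characterization by squares of linear statistics into tests and calculated their approximate Bahadur efficiencies.

Our purpose is to find out which other identities of this kind can be used, and whether Linnik's criterion has an analogue in degree two. For symmetry and squares of linear statistics we obtain a complete criterion. For normality the answer is negative, and this is our main result:

{\it No algorithm decides, for two positive semidefinite quadratic forms $P$ and $Q$ with integer coefficients, whether \eqref{identity} characterizes the normal law.}

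The same is true for four identities between squares of linear statistics. It is also true for symmetry, with one identity of degree four.

The reason is visible in the identity used in \cite{bmno}. For independent $U$ and $U'$, the relation $(U+U')^2\ed(U-U')^2$ says that at every point the characteristic function of $U$ {\it or} that of $U'$ is real. Squaring thus introduces a disjunction of two linear conditions on the argument of the characteristic function. Such disjunctions can express the matching rules of a tiling.

Undecidability is known for inequalities between homomorphism densities \cite{hn} and for implications between conditional independence statements \cite{li}. There the unknown is a graph or an arbitrary joint law, while here it is one distribution on the line. We know of no earlier result of this type for characterizations by identically distributed statistics.

Section 2 introduces the tests and two tools. Symmetry is treated in Section 3 and normality in Section 4. The proof of the lemma that encodes tilings is postponed to the Appendix.

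\section{Test statistics}

Throughout, $X,X_1,X_2,\dots$ are i.i.d. and non-degenerate, with characteristic function (c.f.) $\phi$. The c.f. of a statistic $L$ is denoted by $\phi_L$. A system of identities of the form \eqref{identity} {\it characterizes} $\mathcal H$ if its solutions are exactly the members of $\mathcal H$. Rational coefficients can always be made integer by multiplying both sides by a constant.

Let $G_n(t)$ and $H_n(t)$ be the averages of ${\rm I}\{P<t\}$ and ${\rm I}\{Q<t\}$ over all ordered $r$-tuples of distinct observations. As in \cite{bmno}, consider the Kolmogorov-type statistic
$$K_n=\sup_t|G_n(t)-H_n(t)|.$$
Fix $\alpha\in(0,1)$, put $c_n=(2\pi/\lfloor n/r\rfloor)^{1/2}$, and reject the hypothesis when $K_n>c_n/\alpha$.

\begin{lemma}\label{test}
The probability of rejection is at most $\alpha$ if $F$ satisfies \eqref{identity}, and tends to one otherwise.
\end{lemma}
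\textbf{Proof.} Both $G_n$ and $H_n$ are averages, over permutations of the sample, of empirical d.f.'s of $\lfloor n/r\rfloor$ i.i.d. variables \cite{hoeffding}. The inequality $\Pr\{\sup|F_k-F|>x\}\le2e^{-2kx^2}$ of \cite{massart} therefore gives $E|K_n-b|\le c_n$, where $b=\sup_t|\Pr\{P<t\}-\Pr\{Q<t\}|$. Both claims follow from Markov's inequality. \hfill$\Box$

\medskip
Thus, if \eqref{identity} holds on $\mathcal H$, the test is consistent against all alternatives exactly when \eqref{identity} characterizes $\mathcal H$.

\subsection{Squares of linear statistics}

The relation $L^2\ed M^2$ is equivalent to $\re\phi_L=\re\phi_M$. For independent $U$ and $U'$,
\begin{equation}\label{imim}
\re\phi_{U-U'}-\re\phi_{U+U'}=2\im\phi_U\cdot\im\phi_{U'}.
\end{equation}

Let $t_0\in(0,\infty]$ be the first positive zero of $\phi$. On $(-t_0,t_0)$ we write $\phi=e^{g+i\psi}$, where $g$ is even, $\psi$ is odd, and both are real, continuous and zero at the origin.

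Put $D_kf(t)=f(t/k)$, and let $\mathcal R=\mathbb Z[D_2,D_3,D_5]$. An element $p\in\mathcal R$ acts by $pf(t)=\sum_\mu p_\mu f(\mu t)$, with integers $p_\mu$ and rational $\mu\in(0,1]$. Let $U_p$ be the linear statistic in which the coefficient $\mu\sgn p_\mu$ occurs $|p_\mu|$ times. Then
\begin{equation}\label{argument}
\phi_{U_p}(t)=|\phi_{U_p}(t)|\,e^{i\,p\psi(t)}\ne0,\qquad 0<t<t_0.
\end{equation}
Linear statistics that appear as different summands of one expression are always computed from disjoint groups of observations.

We say that $\psi$ satisfies the {\it clause} $[p,q]$ at $t$ if
$$p\psi(t)\in\pi\mathbb Z\quad\text{or}\quad q\psi(t)\in\pi\mathbb Z.$$
By \eqref{imim} and \eqref{argument}, for $t\in(0,t_0)$ this is equivalent to $\re\phi_{U_p+U_q}(t)=\re\phi_{U_p-U_q}(t)$.

\subsection{Merging several identities}

The next lemma rests on the positive definiteness of the Gaussian kernel, as do kernel two-sample tests \cite{gretton}.

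Let $(Y_j,R_j)$ and $(Z_j,S_j)$ be finitely many statistics, where $Y_j$ and $Z_j$ are vectors of the same dimension and $R_j,S_j\ge0$. Compute all these pairs, and a primed copy of each, from disjoint groups of observations. Put
\begin{equation}\label{PQ}
\begin{aligned}
P&=\sum_j\big(\|Y_j-Y_j'\|^2+\|Z_j-Z_j'\|^2+R_j+R_j'+S_j+S_j'\big),\\
Q&=\sum_j\big(\|Y_j-Z_j\|^2+\|Y_j'-Z_j'\|^2+R_j+R_j'+S_j+S_j'\big).
\end{aligned}
\end{equation}

\begin{lemma}\label{merge}
We have $P\ed Q$ if and only if, for every $j$ and every $s>0$, the functions
$$f_{j,s}(w)=Ee^{i\langle w,Y_j\rangle-sR_j},\qquad h_{j,s}(w)=Ee^{i\langle w,Z_j\rangle-sS_j}$$
are proportional. When $R_j=S_j=0$, the $j$-th condition means that $Y_j\ed Z_j$.
\end{lemma}
\textbf{Proof.} Let $\gamma_s$ be the law $N(0,2sI)$, so that $e^{-s\|x\|^2}=\int e^{i\langle w,x\rangle}\gamma_s(dw)$. With norms and scalar products in $L^2(\gamma_s)$,
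$$Ee^{-sP}=\prod_j\|f_{j,s}\|^2\|h_{j,s}\|^2,\qquad Ee^{-sQ}=\prod_j\langle f_{j,s},h_{j,s}\rangle^2.$$
Each scalar product is positive, being the expectation of a positive variable. Hence the two Laplace transforms agree at $s$ exactly when the Cauchy--Schwarz inequality is an equality for every $j$. Since the functions are continuous, this means that they are proportional. For the last claim, put $w=0$ to see that the factor is one. \hfill$\Box$

\section{Characterizations of symmetry}

\subsection{A criterion for squares of linear statistics}

Let $L=\sum a_iX_i$ and $M=\sum b_iX_i$ have non-zero real coefficients. Call the identity $L^2\ed M^2$ {\it admissible} if it holds for all symmetric laws. The symmetric stable laws then give $\sum|a_i|^\nu=\sum|b_i|^\nu$ for $0<\nu\le2$, so the moduli of the coefficients agree up to order. The admissible identities are therefore those of the form
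$$(U+U')^2\ed(U-U')^2.$$

Given any single observation from a symmetric law, one of $U,U'$ is still symmetric. So the degeneracy of the U-statistics met in \cite{bmno} is shared by all admissible identities.

If all the coefficients have the same modulus $c$, let $kc$ and $lc$ be the sums of the coefficients of $U$ and of $U'$, and define the {\it index} of the identity to be $|kl|$. Otherwise let the index be zero.

\begin{theorem}\label{gcd}
A finite system of admissible identities characterizes symmetry if and only if the greatest common divisor of their indices is one.
\end{theorem}
\textbf{Proof.} Let $\phi(t)=\rho e^{i\theta}$ with $\rho>0$. By \eqref{imim}, an identity with equal moduli gives $\sin k\theta\sin l\theta=0$. Hence $d\theta\in\pi\mathbb Z$ for every index $d$. If the greatest common divisor is one, then $\theta\in\pi\mathbb Z$, and $\phi$ is real.

Otherwise some prime $\ell$ divides all the indices. Put $\delta(t)=\max(1-|t|,0)$. For $T>2$ the density
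$$\frac{1-\cos x}{\pi x^2}\Big(1+\cos\Big(Tx-\frac\pi\ell\Big)\Big)$$
has the non-real c.f.
$$\phi(t)=\delta(t)+\tfrac12e^{i\pi/\ell}\delta(t-T)+\tfrac12e^{-i\pi/\ell}\delta(t+T).$$
An identity with equal moduli holds for this law, because $\ell$ divides $k$ or $l$. For any other identity, the right side of \eqref{imim} can be non-zero only if all $\phi(a_it)\neq0$ and some $|a_it|$ lies in $(T-1,T+1)$. Choose $a_j$ with $|a_j|\ne|a_i|$. If $T$ is large, then $|a_jt|$ lies outside $[0,1)\cup(T-1,T+1)$, and $\phi(a_jt)=0$. So this identity holds too. \hfill$\Box$

\begin{example}
A single identity characterizes symmetry only if, up to scaling and a change of sign, it reads $(X_1+X_2+S)^2\ed(X_1-X_2+S)^2$, where $S$ is a possibly empty sum of differences $X_3-X_4+X_5-X_6+\cdots$. In this sense the characterization used in \cite{bmno} is unique.
\end{example}

\subsection{Undecidability}

The counterexample in Theorem \ref{gcd} depends on the zeros of $\phi$. We now show that no such criterion exists once zeros are excluded.

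A {\it tile set} $\mathcal T$ is a finite set of unit squares with coloured edges, one of the colours being white. Call $\mathcal T$ {\it solvable} if translates of its tiles fill some rectangle so that touching edges have equal colours and the whole boundary is white. We use the following known fact.

{\it From a Turing machine one can compute a tile set that is solvable if and only if the machine halts.}

It follows from the standard reduction of halting to the Post correspondence problem and from \cite[Lemma 3.2]{yang}. The tiles there may consist of several squares; one cuts them into unit squares and gives each cut a new colour.

\begin{lemma}\label{key}
From a tile set $\mathcal T$ one can compute $p_i,q_i\in\mathcal R$, $i=0,1,2$, with the following properties.
\begin{itemize}
\item[(a)] If $\mathcal T$ is solvable, there is a finite set $\Lambda\subset(0,\infty)$ whose indicator $\omega$ satisfies
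\begin{gather*}
p_1\omega(t)\,q_1\omega(t)=p_2\omega(t)\,q_2\omega(t)=0\quad\text{for all }t>0,\\
p_0\omega(t)\,q_0\omega(t)=0\quad\text{for }t\ne1,\qquad p_0\omega(1)=q_0\omega(1)=1.
\end{gather*}
\item[(b)] Let $\mathcal T$ be unsolvable and $0<t_0\le\infty$. Let $\psi$ be continuous on $[0,t_0)$, with $\psi(0)=0$, and let it satisfy $[p_1,q_1]$ and $[p_2,q_2]$ on $(0,t_0)$. Then $\psi$ satisfies $[p_0,q_0]$ on $(0,t_0)$. If $t_0=\infty$, then $\psi=0$.
\end{itemize}
\end{lemma}
We prove this lemma in the Appendix.

In case (a) we need a smooth version of $\omega$. Let $\rho$ range over the finitely many points at which $\omega$ or one of the $p_i\omega,q_i\omega$ is non-zero. Choose $\eta\in(0,1/2)$ so that, with $I=[1-\eta,1+\eta]$, the intervals $\rho I$ are disjoint. For a smooth real $\beta$ supported in $I$, let $\psi_\beta$ be the odd function given by
$$\psi_\beta(t)=\sum_{\lambda\in\Lambda}\beta(t/\lambda),\qquad t>0.$$
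For each of the six operators, $p\psi_\beta(t)=\sum_\rho p\omega(\rho)\beta(t/\rho)$, and the summands have disjoint supports. Hence, on $(0,\infty)$,
\begin{equation}\label{smooth}
\begin{gathered}
p_1\psi_\beta\cdot q_1\psi_\beta=p_2\psi_\beta\cdot q_2\psi_\beta=0,\\
p_0\psi_\beta\cdot q_0\psi_\beta=0\ \text{ outside }I,\qquad p_0\psi_\beta=q_0\psi_\beta=\beta\ \text{ on }I.
\end{gathered}
\end{equation}

Define
\begin{equation}\label{LM12}
L_j=U_{p_j}+U_{q_j},\qquad M_j=U_{p_j}-U_{q_j},\qquad j=1,2.
\end{equation}

\begin{theorem}\label{symm2}
No algorithm decides whether two given admissible identities with integer coefficients characterize symmetry within the laws with non-vanishing c.f.
\end{theorem}
\textbf{Proof.} Consider the identities $L_j^2\ed M_j^2$, $j=1,2$. If $\mathcal T$ is unsolvable, every solution with $t_0=\infty$ has $\psi=0$ by Lemma \ref{key}(b), and so is symmetric.

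If $\mathcal T$ is solvable, fix $\beta\ne0$ and put
\begin{equation}\label{cauchy}
\phi(t)=\exp\big(-|t|+i\varepsilon\psi_\beta(t)\big).
\end{equation}
The difference $\phi(t)-e^{-|t|}$ is smooth and Hermitian, is supported in a fixed compact set, and has $C^2$-norm $O(\varepsilon)$. So the inverse Fourier transform of $\phi$ is real and differs from the Cauchy density by $O(\varepsilon/(1+x^2))$. For small $\varepsilon>0$, therefore, $\phi$ is a non-real and non-vanishing c.f. It satisfies both identities by \eqref{smooth}.

An algorithm for the stated problem would thus decide solvability. \hfill$\Box$

\medskip
In degree four the restriction on the c.f. can be dropped, and one identity is enough.

\begin{theorem}\label{symm4}
No algorithm decides, for two integer polynomials $P,Q$ of degree at most four that are equidistributed under every symmetric law, whether $P\ed Q$ characterizes symmetry.
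\end{theorem}
\textbf{Proof.} Let $A=2(X_1-X_2)$ and $B=X_3-X_4+X_5-X_6$, and put
$$Y_3=\big(X(A-B),X^2,A+B\big),\qquad Z_3=\big(X(B-A),X^2,A+B\big).$$
We claim that $Y_3\ed Z_3$ exactly when $X$ is symmetric or $A\ed B$. Either condition is clearly sufficient. If $X$ is not symmetric, choose a bounded $h$ with $h(0)=0$ and $c=E[h(|X|)\sgn X]\ne0$. The variable
$$h(|X|)\sin\big(t(A-B)\sgn X\big)\,e^{it(A+B)}$$
is a function of $Y_3$, and its expectation is $c(\phi_A(2t)-\phi_B(2t))/(2i)$. The same function of $Z_3$ has the opposite expectation. This proves the claim.

The relation $A\ed B$ says that $|\phi(2t)|=|\phi(t)|^2$. It excludes a first zero of $\phi$, and it holds for \eqref{cauchy}. Now apply Lemma \ref{merge}, with all $R_j=S_j=0$, to $Y_3,Z_3$ and to $Y_j=L_j^2$, $Z_j=M_j^2$ for $j=1,2$. Every symmetric law satisfies $P\ed Q$. By the proof of Theorem \ref{symm2}, an asymmetric solution exists exactly when $\mathcal T$ is solvable. \hfill$\Box$

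\section{Characterizations of normality}

We start from a phenomenon that belongs to the linear theory of \cite{linnik,zinger}. The function $\exp(-at^2+b|t|^3)$ with $b>0$ is unbounded, but it may coincide with a c.f. near the origin. We shall write identities that allow it to be cut off only where $\psi$ has completed a tiling.

Let $V,V_1,V_2,\dots$ be independent copies of $X_1-X_2$, so that $\phi_V=|\phi|^2$. For $k=2,3$ put
$$A_k=V_1+\frac1{k^2}\sum_{i=2}^{k^5+1}V_i,\qquad B_k=\frac1k\sum_{i=1}^{k^2+k^3}V_i,\qquad \sigma_k=(1-k^2D_k)(1-k^3D_k).$$
Then $\phi_{A_k}/\phi_{B_k}=e^{2\sigma_kg}$ on $(0,t_0)$, and $\sigma_k$ annihilates $t^2$ and $t^3$.

\begin{lemma}\label{linear}
(a) If $\sigma_2g=0$ on $(0,t_0)$, then $X$ is normal.

(b) If $\sigma_2g=\sigma_3g=0$ on $(0,t_0/2)$ and $X$ is not normal, then $t_0<\infty$ and $g(t)=-at^2+bt^3$ on $(0,t_0/2)$, with constants $a,b>0$.
\end{lemma}
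\textbf{Proof.} Suppose that $\sigma_2g=0$ on $(0,\tau)$, where $\tau\le t_0$. Write $g=g_2+g_3$ with $g_2=(8D_2-1)g$ and $g_3=(2-8D_2)g$. Then $g_2=4D_2g_2$ and $g_3=8D_2g_3$ on $(0,\tau)$. So $g_2(t)/t^2$ and $b(t)=g_3(t)/t^3$ extend to continuous functions on $(0,\infty)$ that are invariant under $t\mapsto t/2$. In particular, they are bounded.

It follows that $g(t)=O(t^2)$ at the origin. Hence $V$ has a finite variance $4a>0$, and $g(t)\sim-at^2$. By the invariance, $g_2(t)=-at^2$. The inequality $\phi_V(t)\ge1-2at^2$ gives $g_3(t)\ge-Ct^4$ for small $t$, and the invariance then gives $b\ge0$. Thus
$$g(t)=-at^2+b(t)t^3,\qquad b(t)\ge0,\qquad 0<t<\tau.$$
If $b=0$ identically, then $\phi_V$ agrees with a normal c.f. near the origin. In that case $V$ is normal, and so is $X$ by Cram\'er's theorem.

In case (a), $g$ is bounded on bounded subsets of $(0,t_0)$, so $t_0=\infty$. Since $g(2^jt)\le0$ for all $j$, we get $b=0$.

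In case (b), we have $t_0<\infty$ by (a). The equation $\sigma_3g=0$ says that the bounded function $d(t)=b(t)-b(t/3)$ satisfies $d(t)=d(t/3)/3$. Hence $d=0$. Being continuous and invariant under division by both 2 and 3, the function $b$ is constant. It is not zero because $X$ is not normal. \hfill$\Box$

\subsection{Four identities between squares}

To the statistics \eqref{LM12} we add
\begin{align*}
L_3&=V+A_2+U_{p_0}-U_{2q_0},& M_3&=V+B_2+U_{p_0}+U_{2q_0},\\
L_4&=V+A_2+U_{2p_0}-U_{q_0},& M_4&=V+B_2+U_{2p_0}+U_{q_0}.
\end{align*}
Write $u=p_0\psi$ and $v=q_0\psi$. On $(0,t_0)$ the equalities $\re\phi_{L_j}=\re\phi_{M_j}$, $j=3,4$, are equivalent to
\begin{equation}\label{gate}
\begin{aligned}
e^{2\sigma_2g}\cos(u-2v)&=\cos(u+2v),\\
e^{2\sigma_2g}\cos(2u-v)&=\cos(2u+v).
\end{aligned}
\end{equation}

\begin{lemma}\label{negative}
Let $\mathcal T$ be unsolvable. If $\re\phi_{L_j}=\re\phi_{M_j}$ on $(0,t_0)$ for $j=1,\dots,4$, then $X$ is normal with mean zero.
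\end{lemma}
\textbf{Proof.} By Lemma \ref{key}(b), at every point of $(0,t_0)$ one of $u,v$ lies in $\pi\mathbb Z$. If $v$ does, then \eqref{gate} becomes
$$(e^{2\sigma_2g}-1)\cos u=(e^{2\sigma_2g}-1)\cos2u=0.$$
The two cosines have no common zero, so $\sigma_2g=0$. The case $u\in\pi\mathbb Z$ is the same. By Lemma \ref{linear}(a), $X$ is normal. Now $t_0=\infty$, so $\psi=0$ by Lemma \ref{key}(b). \hfill$\Box$

\begin{lemma}\label{positive}
Let $\mathcal T$ be solvable. Then there is a non-normal law that satisfies $L_j^2\ed M_j^2$ for $j=1,\dots,4$, and also
\begin{equation}\label{guard}
2V+A_k\ed2V+B_k,\qquad k=2,3.
\end{equation}
It has finite variance and a positive analytic density, and it can be taken arbitrarily close to $N(0,1)$ in total variation.
\end{lemma}
\textbf{Proof.} Take a smooth non-decreasing function $\theta$ on $[0,\infty)$ with $\theta=0$ on $[0,1-\eta]$, $\theta<\pi/2$ on $[0,1)$, and $\theta=\pi/2$ on $[1,\infty)$. Take a smooth $\beta$ supported in $I$ and equal to $\arcsin(\frac12\sin\theta)$ on $(0,1]$. Since $\cos3\beta=(1-4\sin^2\beta)\cos\beta$,
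\begin{equation}\label{triple}
\cos^2\theta\,\cos\beta=\cos3\beta\quad\text{on }(0,1].
\end{equation}
Put
$$H(t)=\cos\theta(|t|)\,\exp\big(|t|^3+i\psi_\beta(t)\big),\qquad \phi(t)=e^{-t^2/2}H(\varepsilon t).$$

We first show that $\phi$ is a c.f. for small $\varepsilon>0$. The function $H$ is Hermitian, compactly supported, smooth away from the origin, and equal to $e^{|t|^3}$ near it. Hence $H(t)=1+|t|^3+H_1(t)$, where $H_1\in C^4$ and $|H_1^{(j)}(t)|\le C|t|^{4-j}$ for all $t$ and $0\le j\le4$. So $e^{-t^2/2}H_1(\varepsilon t)$ and its first four derivatives have $L^1$-norms $O(\varepsilon^4)$. The inverse Fourier transform of $\phi$ is therefore the real function
$$f(x)=\frac{e^{-x^2/2}}{\sqrt{2\pi}}+\varepsilon^3f_1(x)+O\Big(\frac{\varepsilon^4}{1+x^4}\Big),$$
where $f_1$ is the inverse transform of $|t|^3e^{-t^2/2}$, a bounded function.

The fourth distributional derivative of $|t|^3e^{-t^2/2}$ is a point mass 12 at the origin plus an integrable function. By the Riemann--Lebesgue lemma, $x^4f_1(x)\to6/\pi$ as $|x|\to\infty$. Choose $x_0$ with $f_1(x)\ge x^{-4}$ for $|x|\ge x_0$. For small $\varepsilon$, the second term of $f$ dominates the third when $|x|\ge x_0$, and the first dominates both when $|x|\le x_0$.

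Thus $f>0$, and $f$ differs from the normal density by $O(\varepsilon^3/(1+x^4))$. Its integral is $\phi(0)=1$, and its variance is finite. Since $\phi$ has compact support, $f$ is analytic and not normal.

We now check the identities. For every $t>0$, the number $\phi_{U_p}(t)$ is a non-negative multiple of $\exp(i\,p\psi_\beta(\varepsilon t))$. So the first two identities follow from \eqref{imim} and \eqref{smooth}.

Here $t_0=1/\varepsilon$. For $t\ge t_0$ the c.f.'s of $L_3,M_3,L_4,M_4$ vanish, because of the summand $V$. For $0<t<t_0$ we have, as $\eta<1/2$,
\begin{equation}\label{defect}
e^{2\sigma_kg(t)}=\cos^2\theta(\varepsilon t),\qquad k=2,3.
\end{equation}
If $\varepsilon t\notin I$, this equals one and $uv=0$, so \eqref{gate} holds. If $\varepsilon t\in I$, then $u=v=\beta(\varepsilon t)$, and both equations in \eqref{gate} reduce to \eqref{triple}.

Finally, the c.f.'s of the two sides of \eqref{guard} vanish for $t\ge t_0/2$, and they agree for $0<t<t_0/2$ by \eqref{defect}. \hfill$\Box$

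\begin{theorem}\label{four}
No algorithm decides whether four given identities between squares of linear statistics with integer coefficients characterize the normal laws with mean zero.
\end{theorem}
\textbf{Proof.} These laws have $\psi=0$ and $\sigma_2g=0$, so they satisfy $L_j^2\ed M_j^2$ for $j=1,\dots,4$. By Lemmas \ref{negative} and \ref{positive}, there are other solutions exactly when $\mathcal T$ is solvable. \hfill$\Box$

\subsection{One identity between quadratic forms}

Applying Lemma \ref{merge} with $Y_j=L_j^2$ would give forms of degree four. To stay in degree two we place the squares in $R_j$ and $S_j$. The lemma then gives only proportionality, and we recover equality from the cubic term in Lemma \ref{linear}(b).

\begin{theorem}\label{main}
From a tile set $\mathcal T$ one can compute positive semidefinite quadratic forms $P,Q$ with integer coefficients such that:
\begin{itemize}
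\item[(a)] every normal law satisfies $P\ed Q$;
\item[(b)] if $\mathcal T$ is solvable, so do the non-normal laws of Lemma \ref{positive};
\item[(c)] if $\mathcal T$ is unsolvable, only the normal laws do.
\end{itemize}
Hence no algorithm decides whether the equidistribution of two such forms characterizes the normal law. This remains so within the laws with finite variance and a positive analytic density.
\end{theorem}
\textbf{Proof.} For $j=1,\dots,4$, with $V_1,V_2$ independent of $L_j$ and $M_j$, put
\begin{align*}
(Y_j,R_j)&=\Big(V_1+V_2,\ \big(L_j+\tfrac18(V_1-V_2)\big)^2\Big),\\
(Z_j,S_j)&=\Big(V_1+V_2,\ \big(M_j+\tfrac18(V_1-V_2)\big)^2\Big).
\end{align*}
For $j=5,6$, let $Y_j$ and $Z_j$ be the two sides of \eqref{guard} with $k=j-3$, and let $R_j=S_j=0$. Define $P$ and $Q$ by \eqref{PQ} and clear denominators.

For $j\le4$ write $l=\re\phi_{L_j}$ and $m=\re\phi_{M_j}$, and put
$$\kappa_w(t)=\phi_V(w+t/8)\,\phi_V(w-t/8).$$
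This function is even in $t$. Representing the Gaussian factor by $\gamma_s$, we obtain
\begin{equation}\label{fh}
f_{j,s}(w)=\int l(t)\kappa_w(t)\,\gamma_s(dt),\qquad h_{j,s}(w)=\int m(t)\kappa_w(t)\,\gamma_s(dt).
\end{equation}

(a) A normal law satisfies \eqref{guard}. Moreover, $\kappa_w(t)$ is then a function of $w$ times a function of $t$, so the functions \eqref{fh} are proportional. Lemma \ref{merge} applies.

(b) These laws satisfy \eqref{guard} and have $l=m$, so Lemma \ref{merge} applies again.

(c) Suppose that $P\ed Q$ and that $X$ is not normal. By Lemma \ref{merge}, \eqref{guard} holds, and so $\sigma_2g=\sigma_3g=0$ on $(0,t_0/2)$. By Lemma \ref{linear}(b), $t_0<\infty$ and $g(t)=-at^2+bt^3$ on that interval, with $b>0$. If $t_0/8<w<3t_0/8$ and $|t|\le t_0$, both points $w\pm t/8$ lie in $(0,t_0/2)$. Therefore
\begin{equation}\label{kappa}
\kappa_w(t)=e^{-4aw^2+4bw^3}\exp\Big(\frac{3bw-a}{16}\,t^2\Big).
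\end{equation}

Fix $j\le4$ and put $\Delta(x,y)=l(x)m(y)-m(x)l(y)$. The proportionality of the functions \eqref{fh} gives, for all $w,w'$ and all $s>0$,
$$\iint_{\mathbb R^2}\Delta(x,y)\kappa_w(x)\kappa_{w'}(y)\,e^{-(x^2+y^2)/(4s)}\,dx\,dy=0.$$
In polar coordinates this is a Laplace transform in the squared radius. By its uniqueness, the bounded continuous function $\Delta(x,y)\kappa_w(x)\kappa_{w'}(y)$ has zero mean on every circle about the origin. Its integral over the disc $\Omega=\{x^2+y^2\le t_0^2\}$ is therefore zero.

Since $b>0$, it follows from \eqref{kappa} that
$$\iint_\Omega\Delta(x,y)\,e^{\xi x^2+\zeta y^2}\,dx\,dy=0$$
for $(\xi,\zeta)$ in an open square, and hence for all $(\xi,\zeta)$ by analyticity. Thus $\Delta$ is orthogonal on $\Omega$ to all polynomials in $x^2$ and $y^2$. As it is continuous and even in each variable, it vanishes on $\Omega$. Taking $y=0$, we get $l=m$ on $(0,t_0)$.

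This holds for $j=1,\dots,4$, so $X$ is normal by Lemma \ref{negative}, a contradiction. \hfill$\Box$

\begin{corollary}\label{final}
(a) No algorithm decides whether the test of Lemma \ref{test} is consistent against all alternatives. This holds for tests of normality with quadratic $P,Q$, and for tests of symmetry with $P,Q$ of degree at most four.

(b) If ZFC is consistent, there are two integer quadratic forms whose equidistribution characterizes the normal law, although this cannot be proved in ZFC.
\end{corollary}
\textbf{Proof.} Part (a) follows from Lemma \ref{test} and Theorems \ref{symm4} and \ref{main}. For (b), apply Theorem \ref{main} to the tile set of a machine that enumerates the proofs of ZFC and halts on finding a contradiction. Then ZFC proves that the forms characterize the normal law if and only if ZFC is consistent. G\"odel's second incompleteness theorem completes the proof. \hfill$\Box$

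\section{Conclusion}

We have determined which systems of identities between squares of linear statistics characterize symmetry. We have also shown that the characterization problem for the normal law, solved by Linnik and Zinger in degree one, is undecidable in degree two. So no criterion checkable by a finite computation can establish consistency for all tests of Linnik's type.

The statistics constructed here are not meant for practical use, and the number of their variables grows with the tile set. We do not know whether the problem is decidable for a fixed number of variables, for laws with all moments finite, or for a single identity $L^2\ed M^2$.

\section*{Appendix}

\textbf{Proof of Lemma \ref{key}.} We first prove the lemma with a finite list of clauses over $\mathbb Z[D_2,D_3]$ in place of $[p_1,q_1]$ and $[p_2,q_2]$. We then compress the list to two clauses. The sign $\equiv$ between real numbers denotes congruence modulo $\pi$. We use twice the fact that the differences $2^i-2^j$, $i\ne j$, are all distinct.

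\paragraph{The clauses.} A {\it type} consists of a tile of $\mathcal T$, a column label and a row label from $\{-,0,+\}$, and possibly a diagonal mark. We impose the following restrictions.
\begin{itemize}
\item The left edge is white if the column label is $-$, and the right edge is white if it is $+$. The same holds for the lower and upper edges and the row label.
\item A type with labels $(-,-)$ is marked, and the two labels of a marked type are equal.
\end{itemize}
A type is {\it final} if its labels are $(+,+)$. Each type makes the following {\it demands} on its neighbours.
\begin{itemize}
\item Unless its column label is $+$, it demands a right neighbour with a matching edge, the same row label, and a column label other than $-$.
\item Unless its column label is $-$, it demands a left neighbour with a matching edge, the same row label, and a column label other than $+$.
\item It demands upper and lower neighbours in the same way, with the roles of rows and columns exchanged.
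\item If it is marked and not final, it demands a marked neighbour in the direction $(1,1)$.
\end{itemize}

Number the types $1,\dots,m$. Put $c_k=2^k$, $c_k'=2^{m+k}$, $d_k=c_k'-c_k$ and $N=2^{2m+1}$. The differences between distinct members of $C=\{c_k,c'_k:1\le k\le m\}$ are non-zero and pairwise distinct modulo $N$.

The neighbour of a point $t>0$ in the direction $e=(e_1,e_2)$ is $2^{Ne_1}3^{e_2}t$. Let $\tau_e=D_2^{-Ne_1}D_3^{-e_2}$ be the corresponding shift, and put
$$u_k=D_2^{N+c_k}D_3,\qquad v_k=D_2^{N+c_k'}D_3.$$
The list consists of the following clauses.
\begin{itemize}
\item[(C1)] $[u_k,v_l]$, for all $k\ne l$.
\item[(C2)] $\big[v_k,\ u_k-\tau_e\sum_{l\in S}u_l\big]$ and $\big[u_k,\ v_k-\tau_e\sum_{l\in S}v_l\big]$, whenever type $k$ demands a neighbour in the direction $e$, with $S$ the set of types that meet the demand.
\item[(C3)] $\big[D_2^N,\ D_2^N\big(1-\sum_k(D_2^{d_k}+D_2^{-d_k})\big)\big]$.
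\end{itemize}
All these operators lie in $\mathbb Z[D_2,D_3]$. Let $p_0=\sum u_k$ and $q_0=\sum v_k$, with both sums over the final types.

\paragraph{The solvable case.} Repeating a tiled rectangle, we tile a square $\{-n,\dots,0\}^2$, $n\ge1$, with white boundary. Label its first column and row by $-$, its last by $+$, and the others by $0$. Mark the diagonal. Each cell $(i,j)$ now has a type $k(i,j)$, and all demands are met. Put
$$\Lambda=\big\{2^{Ni-N-c}\,3^{j-1}:\ -n\le i,j\le0,\ c\in\{c_{k(i,j)},c'_{k(i,j)}\}\big\}.$$

First let $t=2^{Ni}3^j$ with integers $i,j$. Then $u_k\omega(t)=v_k\omega(t)$. The common value is one if $(i,j)$ is a cell of type $k$, and zero otherwise. So in each clause of (C1) and (C2), one of the two operators annihilates $\omega$ at $t$. Also $p_0\omega(t)=q_0\omega(t)={\rm I}\{t=1\}$.

Next let $t=2^a3^j$ with $N\nmid a$. For $c\in C$, the point $2^{-N-c}t/3$ can lie in $\Lambda$ only if $a$ is congruent modulo $N$ to $c-c''$ for some $c''\in C$. This determines $c$ from the residue of $a$. Hence, at $t$ and at all its neighbours, either all the $u_k\omega$ vanish or all the $v_k\omega$ do. At any remaining $t>0$ both families vanish. In (C1), (C2) and $[p_0,q_0]$, one operator is built from the $u_k$ and the other from the $v_k$, so the required products are zero.

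Finally, let $\lambda\in\Lambda$. By the distinctness of differences, exactly one of the points $2^{\pm d_k}\lambda$ lies in $\Lambda$, namely the second point of the same cell. This gives (C3), and proves (a) for the list.

\paragraph{The unsolvable case.} Let $\psi$ satisfy the list on $(0,t_0)$. Call $t\in(0,t_0)$ {\it occupied} if $u_k\psi(t)\not\equiv0$ and $v_l\psi(t)\not\equiv0$ for some $k,l$. By (C1), $k=l$, and this index is unique. We call it the type of $t$, and we call $u_k\psi(t)$ modulo $\pi$ the amplitude of $t$.

By (C2), a demanded neighbour of an occupied point, provided it lies in $(0,t_0)$, is occupied, meets the demand, and has the same amplitude. Since $\psi(t)\to0$ as $t\to0$, a non-zero amplitude cannot persist along points tending to zero. So repeated steps to the left reach the column label $-$, and repeated steps downwards reach the row label $-$.

Suppose that $t$ has a final type, and that these two walks from $t$ take $a$ and $b$ steps. By induction on $i+j$, the point $2^{-Ni}3^{-j}t$ is occupied for $0\le i\le a$ and $0\le j\le b$, and it has the column label of $2^{-Ni}t$ and the row label of $3^{-j}t$. Indeed, for $i,j\geq1$ it is demanded both by its right neighbour and by its upper neighbour. The tiles at these points match and form a rectangle with white boundary, which is impossible. Hence no point has a final type, and $[p_0,q_0]$ holds on $(0,t_0)$.

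Now let $t_0=\infty$, and suppose that $\psi(s)\not\equiv0$ for some $s$. By (C3), $\psi(2^{\pm d_k}s)\not\equiv0$ for some $k$ and some sign, so an occupied point exists. Walking left and then down, we reach a point $t$ with labels $(-,-)$. As no point is final, all the points $2^{Ni}3^it$, $i\ge0$, are occupied and marked.

Let $a$ and $b$, possibly infinite, be the numbers of steps from $t$ to the right and upwards that are needed to reach the label $+$. If $i=\min(a,b)$ were finite, the same induction would show that $2^{Ni}3^it$ has a label $+$. Being marked, it would be final. So $a=b=\infty$. Thus, for every $t$ with labels $(-,-)$ and all $i,j\ge1$,
\begin{equation}\label{rays}
2^{Ni}t\ \text{ has column label }0,\qquad 3^jt\ \text{ has column label }-.
\end{equation}

By the continuity of $\psi$, the points of a given type form an open set. Since $\log2/\log3$ is irrational, there are $i,j\ge1$ for which $t'=2^{Ni}3^{-j}t$ is so close to $t$ that it has the same type. Applying \eqref{rays} to $t$ and to $t'$ gives two different column labels to the point $2^{Ni}t=3^jt'$. This contradiction shows that $\psi$ takes values in $\pi\mathbb Z$. By continuity $\psi=0$, which proves (b) for the list.

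\paragraph{Compression to two clauses.} We stack the clauses along the powers of 5. A similar use of an extra direction, to combine tiling equations, is made in \cite{gt}.

Let $r$ bound the degrees in $D_2$ and in $D_3$ of the operators in the list. Repeat every clause $(r+1)^2+1$ times, and denote the resulting clauses by $[a_j,b_j]$, $j=1,\dots,J$. With $s_j=2^j$ and $n=2^{J+1}$, put
$$p_1=1,\qquad q_1=\sum_{i=1}^nD_5^i,\qquad p_2=\sum_{j=1}^JD_5^{s_j}a_j,\qquad q_2=\sum_{j=1}^JD_5^{s_j}b_j.$$
Replace $p_0$, $q_0$ and $\Lambda$ by $D_5^np_0$, $D_5^nq_0$ and $5^{-n}\Lambda$.

All points of $\Lambda$ contain the same power of 5. Hence $D_5^sa\omega$ and $D_5^{s'}b\omega$ have disjoint supports whenever $s\ne s'$ and $a,b\in\mathbb Z[D_2,D_3]$. Part (a) follows.

For (b), we first show that $[p_1,q_1]$ implies
\begin{equation}\label{sparse}
\psi(t)\equiv0\quad\text{or}\quad\psi(5^{-d}t)\equiv0,\qquad 0<t<t_0,\quad1\le d\le n.
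\end{equation}
Let $\xi_i$ be the class of $\psi(5^{-i}t)$ in $\mathbb R/\pi\mathbb Z$, $i\geq0$. Then $\xi_i\to0$, and $\xi_i\ne0$ implies $\xi_{i+1}+\dots+\xi_{i+n}=0$. Suppose that \eqref{sparse} fails, and let $0=i_0<i_1<\cdots$ be the indices of the non-zero terms, so that $i_1\le n$. A vanishing sum cannot have exactly one non-zero term, so $i_2$ exists and $i_2\le i_0+n$. By induction the sequence $(i_k)$ is infinite, with gaps at most $n$.

Put $S_k=\xi_{i_0}+\dots+\xi_{i_k}$. The clause at $i_k$ gives $S_k=S_{k'}$ for some $k'$ with $k<k'\le k+n$. So the values $S_0$ and $S_1$ both recur in every later block of $n$ consecutive indices. Hence $\xi_{i_1}=S_1-S_0$ equals, up to sign, a sum of at most $n$ terms $\xi_i$ with arbitrarily large $i$. This gives $\xi_{i_1}=0$, a contradiction, and proves \eqref{sparse}.

Now fix $t<5^{-n}t_0$. For each $j$,
$$p_2\psi(5^{s_j}t)=a_j\psi(t)+\sum_{j'\ne j}a_{j'}\psi(5^{s_j-s_{j'}}t),$$
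and likewise for $q_2$ and the $b_j$. Call $j$ {\it spoiled} if $\psi(2^{-i}3^{-i'}5^{s_j-s_{j'}}t)\not\equiv0$ for some $j'\ne j$ and some $0\le i,i'\le r$.

By \eqref{sparse}, for each pair $(i,i')$ at most one integer $d\in(-n/2,n/2)$ has $\psi(2^{-i}3^{-i'}5^dt)\not\equiv0$. This $d$ has the form $s_j-s_{j'}$, $j'\neq j$, for at most one $j$. So at most $(r+1)^2$ indices are spoiled, and every clause of the list has an unspoiled copy $j$. For that copy, the clause $[p_2,q_2]$ at $5^{s_j}t$ is the clause $[a_j,b_j]$ at $t$.

Thus $\psi$ satisfies the whole list on $(0,5^{-n}t_0)$. Applying the result for the list to that interval gives (b). \hfill$\Box$

\end{document}
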